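# Carleman-Fourier Linearization of Discontinuous Real Dynamical Systems: Convergence and a Sharp Accuracy Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carleman-Fourier linearization lifts a dynamical system with a periodic vector field to an infinite block upper-triangular linear system. Its convergence theory assumes that the field is analytic. We show that for real systems this assumption can be removed by exploiting the redundancy of the lifted variables. We construct one lifting rule, depending only on the dimension and on a bound for the field, that applies to every bounded measurable periodic field. Its finite sections converge on every bounded time range to the Filippov solution whenever that solution is unique. For Lipschitz fields, the error at truncation order $N$ is $O(1/\ln\ln N)$. This slow rate is sharp among the lifting rules considered here, which we call filters: no filter that converges for all well-posed continuous systems has worst-case error $o(1/\ln\ln N)$ on Lipschitz fields. In contrast, for each $\nu<1$, a filter designed only for Lipschitz fields attains $O(N^{-\nu})$.

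## 1. Introduction

Carleman linearization [5, 12] replaces a nonlinear differential equation by the linear system satisfied by the monomials of its state. Since the state matrix is assembled from Taylor coefficients, the method is normally regarded as a tool for analytic vector fields. The error bounds in [2, 4, 7] concern polynomial or analytic fields. So do recent methods that extend the time range by changing charts [14] or by conformal resummation [16].

Chen, Motee and Sun [6] and Motee and Sun [13] introduced a Fourier version for periodic vector fields. In this paper, we consider the real system

$$
\dot{\mathbf x}=\mathbf g(t,\mathbf x)\sim\sum_{\boldsymbol\alpha\in\mathbb Z^d}\mathbf g_{\boldsymbol\alpha}(t)e^{i\boldsymbol\alpha\mathbf x},\qquad \mathbf x(0)=\mathbf x_0\in\mathbb R^d. \tag{1.1}
$$

The construction in [6, 13] passes to the extended state $[\mathbf x^T,-\mathbf x^T]^T$ and treats $\mathbf w=e^{i\mathbf x}$ and $\tilde{\mathbf w}=e^{-i\mathbf x}$ as independent variables. This makes the state matrix block upper-triangular. If the Fourier coefficients decay like $R^{-|\boldsymbol\alpha|}$, the finite sections converge exponentially on an initial time range, provided that $R>e$ for complex systems [6] or $R>1$ for real systems [13]. A quantum algorithm based on Carleman-Fourier linearization is developed in [11].

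These results again require analyticity. However, Fourier coefficients exist for every integrable field, so the Fourier version raises a question that cannot be posed for monomials:

*How regular must a vector field be for Carleman-Fourier linearization to converge?*

Throughout, $\|\cdot\|$ is the maximum norm, $|\boldsymbol\alpha|=\sum_j|\alpha_j|$, and exponentials of vectors are taken entrywise. Our standing requirement is the following.

**Assumption 1.1.** The field $\mathbf g:[0,\infty)\times\mathbb R^d\to\mathbb R^d$ is Borel measurable, is $2\pi$-periodic in each $x_j$, and satisfies $\|\mathbf g(t,\mathbf x)\|\le D$ for a given $D>0$.

We write $\mathcal L_D$ for the class of such fields that also satisfy $\|\mathbf g(t,\mathbf x)-\mathbf g(t,\mathbf y)\|\le D\|\mathbf x-\mathbf y\|$.

The answer depends on a choice implicit in the extended state. The lifted variables satisfy $w_j\tilde w_j=1$, so (1.1) determines the lifted field only on this constraint set. The finite sections nevertheless depend on its values elsewhere. The choice in [6, 13] represents each Fourier mode by a single monomial. We allow this monomial to be multiplied by a power series in $w_1\tilde w_1$, and we allow a radial term that vanishes on the constraint set. We call such a rule a *filter*.

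A filter leaves the lifted variables, the initial vector, the triangular structure and the truncation procedure unchanged. In particular, all finite sections are cut from one infinite matrix.

**Main contributions.**

(i) For every scalar autonomous real $C^1$ field that is nowhere analytic, the finite sections of [6, 13] fail to converge uniformly in $t$ and $x_0$ on any time range (Proposition 2.3).

(ii) One filter, depending only on $d$ and $D$, works for every field satisfying Assumption 1.1. On each bounded time range, its finite sections approach the set of Filippov solutions. For $BV$ fields with bounded divergence, they converge in mean to the regular Lagrangian flow. On $\mathcal L_D$, the error is $O(1/\ln\ln N)$ (Theorem 3.1 and Corollary 3.2).

(iii) The double logarithm is unavoidable. If the finite sections of a filter are merely bounded for each well-posed continuous system satisfying Assumption 1.1, then its worst-case error on $\mathcal L_D$ is not $o(1/\ln\ln N)$ (Theorem 4.1).

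(iv) For each $\nu<1$, another filter has error $O(N^{-\nu})$ on $\mathcal L_D$ on every bounded time range. For $d\ge2$, no filter has worst-case error $o(N^{-1})$ (Theorem 4.2).

To our knowledge, these are the first convergence theorems for triangular Carleman-type finite sections without analyticity.

Several ingredients are classical. The interpretation of finite sections as Taylor polynomials of a flow is standard in Carleman theory; cf. [12]. Terms vanishing on a constraint were used by Baumgarte [3] to make the constraint attracting, whereas ours make it repelling. Conformal changes of variable in series solutions go back to Poincaré and Sundman, and are applied to Carleman expansions in [16]. Our coefficient estimate is a form of the singularity analysis of Flajolet and Odlyzko [10].

**Organization.** Section 2 introduces filters. Section 3 treats bounded measurable fields, and Section 4 studies the attainable accuracy for Lipschitz fields. Section 5 gives examples. The proofs are in Section 6.

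## 2. Filtered Carleman-Fourier Linearization

In this section, we define the lifting rules and identify their finite sections.

**Definition 2.1.** A *filter* consists of functions $a$ and $b_{\boldsymbol\alpha}=b_{-\boldsymbol\alpha}$, $\boldsymbol\alpha\in\mathbb Z^d$, which are holomorphic in the unit disc, are real on $(-1,1)$, and satisfy the following conditions.

- (F1) The functions $a(\lambda)$ and $\lambda^{-|\boldsymbol\alpha|}b_{\boldsymbol\alpha}(\lambda)$ are holomorphic and even, and $a\ge0$ on $(0,1)$.
- (F2) As $\lambda\uparrow1$, we have $a(\lambda)\to0$ and $b_{\boldsymbol\alpha}(\lambda)\to1$.
- (F3) For each $r<1$, there are $C$ and $q<1$ such that $|b_{\boldsymbol\alpha}(\lambda)|\le Cq^{|\boldsymbol\alpha|}$ for all $\boldsymbol\alpha$ and $|\lambda|\le r$.

Let $\boldsymbol\alpha_\pm$ be the positive and negative parts of $\boldsymbol\alpha$. For $\mathbf z=(\mathbf w,\tilde{\mathbf w})\in\mathbb C^{2d}$, substitute $\lambda^2=w_1\tilde w_1$ in the even functions of (F1), and set

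$$
\hat{\mathbf g}(t,\mathbf z)=\sum_{\boldsymbol\alpha}\mathbf g_{\boldsymbol\alpha}(t)\,\lambda^{-|\boldsymbol\alpha|}b_{\boldsymbol\alpha}(\lambda)\,\mathbf w^{\boldsymbol\alpha_+}\tilde{\mathbf w}^{\boldsymbol\alpha_-}.
$$

By (F3) and the maximum principle, this series converges near the origin. The extended system is

$$
\dot w_j=w_j(-a+i\hat g_j),\qquad \dot{\tilde w}_j=\tilde w_j(-a-i\hat g_j),\qquad 1\le j\le d. \tag{2.1}
$$

Write it as $\dot z_j=z_j\sum_{\boldsymbol\gamma}p_{j,\boldsymbol\gamma}(t)\mathbf z^{\boldsymbol\gamma}$, with $p_{j,\boldsymbol\gamma}=0$ unless $\boldsymbol\gamma\in\mathbb Z_+^{2d}$. The blocks of monomials $\mathbf z_k=[\mathbf z^{\boldsymbol\gamma}]_{|\boldsymbol\gamma|=k}$ satisfy

$$
\dot{\mathbf z}_k=\sum_{l\ge k}\mathbf B_{k,l}(t)\mathbf z_l,\qquad
\mathbf B_{k,l}=\Big[\sum_{j=1}^{2d}\gamma_jp_{j,\boldsymbol\gamma'-\boldsymbol\gamma}\Big]_{|\boldsymbol\gamma|=k,\ |\boldsymbol\gamma'|=l}. \tag{2.2}
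$$

We call (2.2) the **filtered Carleman-Fourier linearization** of (1.1). With $\mathbf z^0=(e^{i\mathbf x_0},e^{-i\mathbf x_0})$, its **finite-section approximation** is

$$
\dot{\mathbf v}_{k,N}=\sum_{l=k}^N\mathbf B_{k,l}(t)\mathbf v_{l,N},\qquad
\mathbf v_{k,N}(0)=[(\mathbf z^0)^{\boldsymbol\gamma}]_{|\boldsymbol\gamma|=k},\qquad 1\le k\le N. \tag{2.3}
$$

The diagonal blocks are diagonal matrices, and the entries in (2.3) are affine functions of the $\mathbf g_{\boldsymbol\alpha}(t)$ with $|\boldsymbol\alpha|<N$. We denote the first $d$ entries of $\mathbf v_{1,N}$ by $\mathbf v_N=[v_{1,N},\dots,v_{d,N}]^T$. This is the approximation to $e^{i\mathbf x}$.

The linearization of [6, 13] corresponds to the *standard filter* $a=0$, $b_{\boldsymbol\alpha}(\lambda)=\lambda^{|\boldsymbol\alpha|}$.

**Lemma 2.2.** *Let $\mathbf g$ satisfy Assumption 1.1, and let $\Lambda(t,\lambda)$ and $\mathbf X(t,\lambda)$ solve*

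$$
\dot\Lambda=-\Lambda a(\Lambda),\qquad
\dot{\mathbf X}=\sum_{\boldsymbol\alpha}b_{\boldsymbol\alpha}(\Lambda)\mathbf g_{\boldsymbol\alpha}(t)e^{i\boldsymbol\alpha\mathbf X},\qquad
\Lambda(0)=\lambda,\quad \mathbf X(0)=\mathbf x_0. \tag{2.4}
$$

*For every $t\ge0$, the function $F_j(t,\lambda)=\Lambda e^{iX_j}$ is holomorphic in $\lambda$ near $(-1,1)$. If $\sum_nc_n\lambda^n$ is its Maclaurin series, then $v_{j,N}(t)=\sum_{n\le N}c_n$.*

For the standard filter, even infinite differentiability is insufficient for convergence.

**Proposition 2.3.** *Let $d=1$, and let $g$ be time-independent, real, periodic, $C^1$ and nowhere analytic. Then for the standard filter and every $T>0$,*

$$
\limsup_{N\to\infty}\Big(\max_{0\le t\le T,\ x_0\in\mathbb R}|v_{1,N}(t)|\Big)^{1/N}>1.
$$

By Hadamard's gap theorem, this applies to the $C^\infty$ field $\sum_{k\ge1}\exp(-2^{k/2})\cos(2^kx)$.

## 3. Convergence of the Finite-Section Approximations for Bounded Measurable Fields

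In this section, we construct one filter for all fields satisfying Assumption 1.1.

### 3.1. A universal filter

For $|\rho|<1$, define

$$
m_{\boldsymbol\alpha}(\rho)=\prod_{k=1}^d\frac{3\rho^{|\alpha_k|}-\rho^{3|\alpha_k|}}2,\qquad
\mathbf G(t,\rho,\mathbf x)=\sum_{\boldsymbol\alpha}m_{\boldsymbol\alpha}(\rho)\mathbf g_{\boldsymbol\alpha}(t)e^{i\boldsymbol\alpha\mathbf x}. \tag{3.1}
$$

For $0\le\rho<1$, the field $\mathbf G$ is an average of $\mathbf g$ against a positive kernel of width comparable to $1-\rho$; see (6.5). Set

$$
\tau(\lambda)=\operatorname{arsinh}\frac{\operatorname{artanh}\lambda}{100},\qquad
\varrho(\tau)=\tanh\frac{\operatorname{arsinh}\tau}2.
$$

The **universal filter** is

$$
a(\lambda)=\frac{\mu\,\tau(\lambda)}{\lambda\,\tau'(\lambda)},\qquad
b_{\boldsymbol\alpha}(\lambda)=m_{\boldsymbol\alpha}\big(\varrho(\tau(\lambda))\big),\qquad \mu=2C_0D, \tag{3.2}
$$

where $C_0$ is the constant in (6.7), which depends only on $d$.

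Conditions (F1)–(F3) follow from two facts. The function $\varrho\circ\tau$ is an odd self-map of the unit disc that tends to $1$ as $\lambda\uparrow1$, and $|m_{\boldsymbol\alpha}(\rho)|\le2^d|\rho|^{|\boldsymbol\alpha|}$. For the function $a$, see also (6.9).

The design has a simple explanation. Along (2.4), the quantity $\tau(\Lambda)$ decays like $e^{-\mu t}$, and the Lipschitz constant of the averaged field is $O(D|\tau(\Lambda)|)$. Perturbations are therefore amplified by at most $e^{|\tau|/2}$ over the entire time range. On the other hand, $\tau$ maps the unit disc onto a neighborhood of the real axis of width $O(e^{-|\tau|})$. Thus complex values of $\lambda$ move the trajectory only slightly away from the real space.

### 3.2. Convergence to Filippov solutions and Lagrangian flows

Put

$$
\tau_N=\tau(1-1/N)=\ln\ln N+O(1),\qquad
\Lambda_N(t)=\tanh\big(100\sinh(e^{-\mu t}\tau_N)\big),
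$$

and let $\mathbf x_N$ solve the real regularized system

$$
\dot{\mathbf x}_N=\mathbf G\big(t,\varrho(e^{-\mu t}\tau_N),\mathbf x_N\big),\qquad \mathbf x_N(0)=\mathbf x_0. \tag{3.3}
$$

**Theorem 3.1.** *Let $\mathbf g$ satisfy Assumption 1.1, and use the filter (3.2).*

*(i) There is an absolute constant $C$ such that, for all $\mathbf x_0\in\mathbb R^d$, $t\ge0$ and $N\ge3$,*

$$
\big\|\mathbf v_N(t)-\Lambda_N(t)e^{i\mathbf x_N(t)}\big\|\le C(\ln N)^{-1/2}. \tag{3.4}
$$

*(ii) If $\mathbf g$ is continuous, the linearization is exact: for every solution $\mathbf x$ of (1.1), the monomials of $(e^{i\mathbf x},e^{-i\mathbf x})$ satisfy (2.2), and each series in (2.2) converges.*

An absolutely continuous function $\mathbf x$ is a *Filippov solution* [9] if, for almost every $t$ and every $r>0$, the vector $\dot{\mathbf x}(t)$ lies in the closed convex hull of the essential range of $\mathbf g(t,\cdot)$ on the ball of radius $r$ about $\mathbf x(t)$. For continuous fields, these are the classical solutions.

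**Corollary 3.2.** *In the setting of Theorem 3.1, let $T>0$.*

*(i) If $\mathcal S(\mathbf x_0)$ is the set of Filippov solutions of (1.1) on $[0,T]$, then*

$$
\lim_{N\to\infty}\ \inf_{\mathbf x\in\mathcal S(\mathbf x_0)}\ \max_{0\le t\le T}\|\mathbf v_N(t)-e^{i\mathbf x(t)}\|=0.
$$

*In particular, $\mathbf v_N\to e^{i\mathbf x}$ uniformly on $[0,T]$ when the solution is unique. This convergence is uniform over any compact set of initial states with unique solutions.*

*(ii) Suppose that $\mathbf g\in L^1([0,T];BV_{\rm loc})$ and $\operatorname{div}\mathbf g\in L^1([0,T];L^\infty)$. If $\mathbf x(t;\mathbf x_0)$ is the regular Lagrangian flow [1, 8], then*

$$
\lim_{N\to\infty}\int_{[-\pi,\pi]^d}\max_{0\le t\le T}\|\mathbf v_N(t)-e^{i\mathbf x(t;\mathbf x_0)}\|\,d\mathbf x_0=0.
$$

*(iii) If $\mathbf g\in\mathcal L_D$, then, with $C$ depending only on $d$,*

$$
\|\mathbf v_N(t)-e^{i\mathbf x(t)}\|\le\frac{Ce^{CDt}}{\ln\ln N},\qquad t\ge0,\ N\ge3. \tag{3.5}
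$$

## 4. Accuracy of the Finite-Section Approximations for Lipschitz Fields

In this section, we study the worst-case error of a filter,

$$
E_N(T)=\sup\big\{\|\mathbf v_N(t)-e^{i\mathbf x(t)}\|:\ \mathbf g\in\mathcal L_D,\ \mathbf x_0\in\mathbb R^d,\ 0\le t\le T\big\}.
$$

### 4.1. The double-logarithmic barrier

Call a continuous field *well-posed on $[0,T]$* if (1.1) has exactly one solution on $[0,T]$ for each $\mathbf x_0$. The next theorem shows that no filter covering all such fields can improve the order of (3.5).

**Theorem 4.1.** *Fix $d\ge1$, $D,T>0$ and a filter. Suppose that, for the initial state $\mathbf x_0=\mathbf 0$,*

$$
\sup_N\max_{0\le t\le T}\|\mathbf v_N(t)\|<\infty \tag{4.1}
$$

*for each continuous field that satisfies Assumption 1.1 and is well-posed on $[0,T]$. Then*

$$
\limsup_{N\to\infty}E_N(T)\ln\ln N>0.
$$

### 4.2. Algebraic convergence

Much faster convergence is possible if only Lipschitz fields need to be covered.

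**Theorem 4.2.** *Let $0<\nu<1$. There are constants $C$ and $C_1$, depending only on $d$ and $\nu$, such that the filter*

$$
a(\lambda)=\mu(1-\lambda^2),\qquad
b_{\boldsymbol\alpha}(\lambda)=m_{\boldsymbol\alpha}\big(\tanh(\nu\operatorname{artanh}\lambda)\big),\qquad \mu=C_1D, \tag{4.2}
$$

*satisfies*

$$
E_N(T)\le Ce^{2\mu T}N^{-\nu}\qquad\text{for all }T>0,\ N\ge1. \tag{4.3}
$$

*If $d\ge2$, every filter satisfies $E_N(T)\ge|\sin(DT/(N+1))|$.*

By Theorem 4.1, the filter (4.2) has unbounded finite sections for some well-posed continuous system.

## 5. Illustrative Examples

Consider the Kuramoto model with a bounded measurable periodic coupling function $h$,

$$
\dot\theta_p=\omega_p+\frac Kd\sum_{q=1}^dh(\theta_q-\theta_p),\qquad 1\le p\le d.
$$

If $h$ is Lipschitz, for instance a triangular wave, then Theorem 4.2 gives algebraic convergence for all real frequencies, coupling strengths and initial phases.

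For the relay coupling $h=\operatorname{sgn}\sin$ with $d=2$ and $K=1$, the phase difference satisfies $\dot x=\omega-\operatorname{sgn}\sin x$. If $|\omega|<1$ and $0<x_0<\pi$, its unique Filippov solution is

$$
x(t)=\max\{x_0-(1-\omega)t,\,0\}.
$$

The oscillators lock in finite time and then remain on the discontinuity. By Corollary 3.2(i), the constant-coefficient linear systems (2.3) reproduce this motion in the limit, uniformly across the locking time.

Periodicity is a mild restriction for Corollary 3.2(i). A locally bounded measurable field can be restricted to a cube, rescaled and extended periodically. Up to the rescaling, its solutions are unchanged as long as they stay inside the cube.

## 6. Proofs

Differential equations with measurable time dependence are understood in the sense of Carathéodory. We use the standard fact that solutions of a holomorphic system depend holomorphically on parameters while they remain in its domain.

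### 6.1. Proofs of Lemma 2.2 and Proposition 2.3

*Proof of Lemma 2.2.* For real $\lambda\in(-1,1)$, condition (F1) gives $|\Lambda|\le|\lambda|$. By (F3), the right side of (2.4) is bounded and holomorphic near $[-|\lambda|,|\lambda|]\times\mathbb R^d$, and it is real on this set. Hence the solution is global, and $F_j$ is holomorphic near $(-1,1)$.

On a bounded time range, the flow $\Phi_t$ of (2.1) is holomorphic near the origin and fixes it. The functions $\Phi_t(\mathbf z)^{\boldsymbol\gamma}$ satisfy (2.2) and vanish to order $|\boldsymbol\gamma|$ at the origin. Taking Taylor polynomials of degree $N$ removes all blocks with index larger than $N$. These polynomials, evaluated at $\mathbf z^0$, therefore solve (2.3).

Finally, substitution in (2.1) gives $\Phi_t(\lambda\mathbf z^0)=(\Lambda e^{i\mathbf X},\Lambda e^{-i\mathbf X})$ for small $\lambda$. This proves the formula for $v_{j,N}$. ∎

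*Proof of Proposition 2.3.* The function $g_+(w)=\sum_{n\ge1}g_nw^n$ is continuous on the closed unit disc, and $g(x)=g_0+2\Re g_+(e^{ix})$. Since $g$ is nowhere analytic, $V(w)=iw(g_0+g_+(w))$ does not continue holomorphically across any arc of the unit circle.

On the invariant line $\tilde w=0$, system (2.1) reduces to $\dot w=V(w)$. Let $\phi_t(w)=\sum_n\phi_{t,n}w^n$ be its flow near $0$. By the preceding proof, $\phi_{t,N}$ is the coefficient of $e^{iNx_0}$ in $v_{1,N}(t)$.

Suppose the conclusion fails. Then the series for $\phi_t$ converges locally uniformly in the unit disc, uniformly for $t\in[0,T]$. The identity $\phi_t=w+\int_0^tV\phi_s'\,ds$ extends from a neighborhood of $0$ to the disc. If a trajectory $y$ of $V$ stays in the disc on $[0,t]$, it follows that $\phi_{t-s}(y(s))$ is constant in $s$. Hence

$$
\phi_t(y(0))=y(t),\qquad \phi_t'(y(0))V(y(0))=V(y(t)). \tag{6.1}
$$

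The function $\Im g_+$ has mean zero on the circle and is not identically zero. Thus $\Im g_+\le-c<0$ near some boundary point. Since $\frac d{dt}\ln|y|=-\Im g_+(y)$ and $V$ is bounded, a trajectory starting close enough to that point reaches the circle at a time $t_1<T$, with $V(y(t_1))\ne0$. By (6.1), $\phi_{t_1}'(y(0))\ne0$.

Consequently, for $t<t_1$ close to $t_1$, the map $\phi_t$ has an inverse branch on a disc of fixed radius about $y(t)$, taking $y(t)$ to $y(0)$. Applying (6.1) to nearby trajectories shows that $(V\phi_t')\circ\phi_t^{-1}$ agrees with $V$ near $y(t)$. For $t$ close enough to $t_1$, this continues $V$ across the circle, a contradiction. ∎

### 6.2. Proof of Theorem 3.1

We need two lemmas. Write $S_\eta=\{\sigma\in\mathbb C:|\Im\sigma|\le\eta\}$. Under $\lambda=\tanh\sigma$, the unit disc corresponds to the interior of $S_{\pi/4}$.

**Lemma 6.1.** *Let $\pi/4<\eta<\pi/2$, let $f$ be holomorphic near $S_\eta$, and write $F(\lambda)=f(\operatorname{artanh}\lambda)=\sum_nc_n\lambda^n$. Suppose that $|f'(\sigma)|\le\psi(|\Re\sigma|)$ on $S_\eta$, where $e^{2s}\psi(s)$ is nondecreasing. Then*

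$$
n|c_n|\le C_\eta\,\psi\big(\tfrac12\ln(n+1)\big),\qquad n\ge1.
$$

*If $\psi(s)=(1+s)^{-1/2}$, then also $\big|\sum_{n\le N}c_n-F(1-1/N)\big|\le C_\eta(\ln N)^{-1/2}$ for $N\ge3$.*

*Proof.* Put $s_n=\frac12\ln(n+1)$. By Cauchy's formula,

$$
nc_n=\frac1{2\pi i}\oint\frac{f'(\sigma)}{\tanh^n\sigma}\,d\sigma,
$$

where we integrate over the boundary of the rectangle $|\Re\sigma|\le s_n$, $|\Im\sigma|\le\eta$. We use the identity

$$
|\tanh(s+iu)|^2=\frac{\cosh2s-\cos2u}{\cosh2s+\cos2u}.
$$

On the vertical sides, $|\tanh\sigma|\ge n/(n+2)$, so the integrand is at most $e^2\psi(s_n)$ in modulus.

On the horizontal sides, put $c=-\cos2\eta>0$ and $h=s_n-|s|$. Then $|\tanh\sigma|^{-2}\le1-ce^{-2|s|}$, and therefore

$$
|\tanh\sigma|^{-n}\le\exp(-ce^{2h}/4),\qquad |f'(\sigma)|\le e^{2h}\psi(s_n).
$$

Integrating over $h\ge0$ proves the first assertion. The second follows from the first and Tauber's estimate

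$$
\Big|\sum_{n\le N}c_n-F(1-1/N)\Big|\le\frac1N\sum_{n\le N}n|c_n|+\sum_{n>N}|c_n|e^{-n/N}.\qquad∎
$$

For $A>1$, let $\Gamma_A=\{\rho\in\mathbb C:|1-\rho^2|<A(1-|\rho|^2)\}$. Membership in this set can be tested with the identity

$$
1-|\tanh\zeta|^2=|1-\tanh^2\zeta|\cos(2\Im\zeta). \tag{6.2}
$$

The function $\mathbf G$ is holomorphic in $(\rho,\mathbf x)$ where $|\rho|e^{\|\Im\mathbf x\|}<1$. With $\mathbf 1=[1,\dots,1]^T$, it satisfies

$$
\mathbf G(t,-\rho,\mathbf x)=\mathbf G(t,\rho,\mathbf x+\pi\mathbf 1). \tag{6.3}
$$

**Lemma 6.2.** *Let $\mathbf g$ satisfy Assumption 1.1. Let $\rho\in\Gamma_A$, $\epsilon=1-|\rho|$ and $\|\Im\mathbf x\|\le\epsilon/2$. Then $\|\mathbf G(t,\rho,\mathbf x)\|\le CD$. If also $\mathbf g\in\mathcal L_D$ and $\Re\rho\ge0$, then*

$$
\|\mathbf G(t,\rho,\mathbf x)-\mathbf g(t,\Re\mathbf x)\|\le CD\epsilon. \tag{6.4}
$$

*Here $C$ depends only on $A$ and $d$.*

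*Proof.* By (6.3), we may assume $\Re\rho\ge0$. Then $|1-\rho|\le|1-\rho^2|\le2A\epsilon$. Combining two Poisson kernels gives

$$
\mathcal K(\rho,u):=\sum_{n\in\mathbb Z}\frac{3\rho^{|n|}-\rho^{3|n|}}2e^{inu}
=\frac{(1-\rho^2)^3(1+\rho\cos u+\rho^2)}{(1-2\rho\cos u+\rho^2)(1-2\rho^3\cos u+\rho^6)}. \tag{6.5}
$$

This kernel is positive for real $u$ and $0\le\rho<1$. With $\mathbf y=\Im\mathbf x$, we have

$$
\mathbf G(t,\rho,\mathbf x)=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}\prod_{k=1}^d\mathcal K(\rho,u_k+iy_k)\,\mathbf g(t,\Re\mathbf x-\mathbf u)\,d\mathbf u,
$$

and the product kernel has mean one.

Let $|u|\le\pi$ and $|y|\le\epsilon/2$. The denominator of $\mathcal K(\rho,u+iy)$ is the product of four factors $1-qe^{\pm iu}$, where $q=\rho^le^{\mp y}$ and $l\in\{1,3\}$. Since $|q|\le e^{-\epsilon/2}\le1-\epsilon/3$ and $|1-q|\le C\epsilon$, each factor has modulus at least

$$
\max\{\epsilon/3,\ 2|u|/\pi-C\epsilon\}\ge c(\epsilon+|u|).
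$$

It follows that

$$
|\mathcal K(\rho,u+iy)|\le C\epsilon^3(\epsilon+|u|)^{-4}. \tag{6.6}
$$

The right side has integral $O(1)$ and first absolute moment $O(\epsilon)$, which proves both assertions. ∎

*Proof of Theorem 3.1.* We divide the argument into four steps.

**Step 1: derivatives of the averaged field.** Set $\mathbf H(t,\tau,\mathbf x)=\mathbf G(t,\varrho(\tau),\mathbf x)$. If $|\Im\tau|<1/2$, then $\zeta=\operatorname{arsinh}\tau$ satisfies $|\Im\zeta|<\pi/6$. By (6.2), $\varrho(\tau)\in\Gamma_2$, and

$$
1-|\varrho|\ge\frac{|1-\varrho^2|}4=\frac1{2|1+\cosh\zeta|}\ge\frac1{2(2+|\tau|)}.
$$

Thus, for every real $p$, Lemma 6.2 bounds $\mathbf H$ by $CD$ on the set where $|\tau-p|<1/2$ and $\|\Im\mathbf x\|<1/(4(3+|p|))$.

On the smaller set where $|\tau-p|\le1/4$ and $\|\Im\mathbf x\|\le1/(8(3+|p|))$, Cauchy's estimates bound $\partial_\tau\mathbf H$ by $CD$. They bound both $\partial_{\mathbf x}\mathbf H$ and $\partial_\tau\partial_{\mathbf x}\mathbf H$ by $CD(3+|p|)$. For $|p|\le1$, we integrate the last bound from $0$ to $p$, using $\partial_{\mathbf x}\mathbf H(t,0,\mathbf x)=0$. We obtain a constant $C_0=C_0(d)$ such that, on the smaller set,

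$$
\|\partial_\tau\mathbf H(t,\tau,\mathbf x)\|\le C_0D,\qquad
\|\partial_{\mathbf x}\mathbf H(t,p,\mathbf x)\|\le C_0D|p|. \tag{6.7}
$$

**Step 2: complex trajectories.** Let $\mathbf Y(t,\tau)$ solve

$$
\dot{\mathbf Y}=\mathbf H(t,e^{-\mu t}\tau,\mathbf Y),\qquad \mathbf Y(0)=\mathbf x_0.
$$

For real $p$, the solution $\mathbf Y(t,p)$ is real and global. Let $|\tau-p|\le e^{-|p|}/20$, and put $\Delta=\mathbf Y(t,\tau)-\mathbf Y(t,p)$. As long as $\|\Delta\|\le1/(8(3+|p|))$, we may apply (6.7) with $e^{-\mu t}p$ in place of $p$. Since $\mu=2C_0D$, this gives

$$
\|\dot\Delta\|\le\frac\mu2e^{-\mu t}\big(|\tau-p|+|p|\,\|\Delta\|\big).
$$

By Gronwall's inequality,

$$
\|\Delta\|\le\frac12|\tau-p|e^{|p|/2}\le\frac{e^{-|p|/2}}{40}<\frac1{8(3+|p|)}. \tag{6.8}
$$

The last inequality holds because $(3+|p|)e^{-|p|/2}\le3$. By continuation, $\mathbf Y(t,\tau)$ exists and satisfies (6.8) for all $t\ge0$. It is holomorphic in $\tau$ on this disc.

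**Step 3: extension to a strip.** Let $\sigma\in S_{\pi/3}$, and write $\tau=\operatorname{arsinh}(\sigma/100)=p+iq$. Then $\cosh p\,|\sin q|\le\pi/300$, so

$$
|q|\le\frac{\pi^2}{300}e^{-|p|}<\frac{e^{-|p|}}{30}.
$$

By (6.8) and Cauchy's estimate on a disc of radius $e^{-|p|}/60$,

$$
\|\Im\mathbf Y(t,\tau)\|\le\frac1{40},\qquad \|\partial_\tau\mathbf Y(t,\tau)\|\le\frac32e^{|p|/2}.
$$

In the rest of this step, all constants are absolute. We have $|d\tau/d\sigma|\le Ce^{-|p|}$ and $1+|\sigma|\le Ce^{|p|}$. Hence $\|\partial_\sigma\mathbf Y\|\le C(1+|\sigma|)^{-1/2}$.

The point $\sigma_t=100\sinh(e^{-\mu t}\tau)$ also lies in $S_{\pi/3}$. On this strip, both $\tanh\sigma$ and $(1+|\sigma|)/|\cosh\sigma|^2$ are bounded. Therefore

$$
|\partial_\sigma\tanh\sigma_t|
=\frac{e^{-\mu t}|\cosh(e^{-\mu t}\tau)|}{|\cosh\sigma_t|^2|\cosh\tau|}
\le\frac C{1+|\sigma|}.
$$

It follows that $f(\sigma)=\tanh(\sigma_t)\,e^{iY_j(t,\tau)}$ is holomorphic near $S_{\pi/3}$ and satisfies $|f'(\sigma)|\le C(1+|\Re\sigma|)^{-1/2}$ there.

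**Step 4: conclusion.** For the filter (3.2), the first equation in (2.4) reads $\frac d{dt}\tau(\Lambda)=-\mu\tau(\Lambda)$. Thus, for real $\lambda=\tanh\sigma$, we have $\Lambda=\tanh\sigma_t$, $\mathbf X=\mathbf Y$ and $F_j(t,\lambda)=f(\sigma)$. Lemmas 2.2 and 6.1 now give (3.4).

For (ii), fix $t$ and a real $\mathbf x$. The homogeneous terms of $\hat{\mathbf g}$ and of $a$ at $(e^{i\mathbf x},e^{-i\mathbf x})$ are the Maclaurin coefficients, in $\lambda=\tanh\sigma$, of

$$
\mathbf H(t,\tau,\mathbf x)\qquad\text{and}\qquad a=\frac{100\mu\,\tau\cosh\tau}{\sinh\sigma\cosh\sigma}. \tag{6.9}
$$

Both functions have $\sigma$-derivative $O((1+|\sigma|)^{-1})$ on $S_{\pi/3}$; for the first, use (6.7). By Lemma 6.1, their series converge at $\lambda=1$ to their radial limits. These limits are $\mathbf g(t,\mathbf x)$, by (6.6) and continuity, and $0$.

Hence (2.1) holds along $(e^{i\mathbf x(t)},e^{-i\mathbf x(t)})$, with its right side summed by degree. The product rule gives (2.2). ∎

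### 6.3. Proof of Corollary 3.2

For $p>0$, we have $1-\varrho(p)\le2/p$. Therefore

$$
\big(1-\varrho(e^{-\mu t}\tau_N)\big)+\big(1-\Lambda_N(t)\big)\le\frac{Ce^{\mu t}}{\ln\ln N},\qquad N\ge3. \tag{6.10}
$$

By (3.4), it suffices to prove the corresponding assertions for $\mathbf x_N$.

(i) We allow the initial state of $\mathbf x_N$ to depend on $N$ and converge to $\mathbf x_0$. Since the kernel is positive, $\|\dot{\mathbf x}_N\|\le D$. Every subsequence thus has a further subsequence converging uniformly on $[0,T]$ to a Lipschitz function $\mathbf x$.

For $\boldsymbol\xi\in\mathbb Q^d$ and rational $r>0$, define the bounded measurable function

$$
h(t)=\operatorname*{ess\,sup}_{\|\mathbf u\|<r}\ \boldsymbol\xi^T\mathbf g(t,\mathbf x(t)+\mathbf u).
$$

By (6.6) and (6.10), the kernel in (3.3) has mass $o(1)$ outside $\|\mathbf u\|<r/2$, uniformly on $[0,T]$. Hence $\boldsymbol\xi^T\dot{\mathbf x}_N\le h+o(1)$ along the subsequence.

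Integrating over an arbitrary subinterval and passing to the limit gives $\boldsymbol\xi^T\dot{\mathbf x}\le h$ almost everywhere. As there are countably many pairs $(\boldsymbol\xi,r)$, the limit $\mathbf x$ is a Filippov solution. This proves the displayed limit.

On a compact set of initial states with unique solutions, we have shown convergence along every convergent sequence of initial states. This implies uniform convergence on that set.

(ii) We use the stability theorem in [1, Section 6]. For a bounded field satisfying the hypotheses of (ii), it states the following. Suppose that uniformly bounded, spatially Lipschitz fields converge to $\mathbf g$ in $L^1_{\rm loc}$, and that their divergences are bounded in $L^1([0,T];L^\infty)$. Then their flows converge to the regular Lagrangian flow in $L^1_{\rm loc}(\mathbb R^d;C([0,T]))$.

The fields in (3.3) meet these conditions. They are averages of $\mathbf g$ against concentrating smooth probability kernels, and such averaging does not increase $\|\operatorname{div}\mathbf g(t,\cdot)\|_{L^\infty}$.

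(iii) By (6.4) and (6.10),

$$
\|\dot{\mathbf x}_N-\dot{\mathbf x}\|\le D\|\mathbf x_N-\mathbf x\|+\frac{CDe^{\mu t}}{\ln\ln N}.
$$

Gronwall's inequality gives (3.5). ∎

### 6.4. Proof of Theorem 4.1

The idea is that an accurate filter must transmit a high frequency $M$. A bounded field with this frequency amplifies perturbations by $e^{cM}$. Boundedness of the finite sections then forces the filter to vary so slowly that it cannot transmit all the remaining frequencies.

We use only fields of the form $[g(t,x_1),0,\dots,0]^T$. We may thus take $d=1$ and $x_0=0$, and write $v_N$, $F$ and $b_n$. Suppose, for a contradiction, that

$$
E_N:=E_N(T)=o(1/\ln\ln N). \tag{6.11}
$$

**Step 1: a uniform bound.** Let $\mathcal X$ be the complete metric space of continuous periodic fields on $[0,T]\times\mathbb R$ with $|g|\le D$ and $g(0,\cdot)=0$, under the uniform distance. Smooth fields that satisfy $\sup|g|<D$ and vanish near $t=0$ are dense in $\mathcal X$.

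If $g$ is within distance $\epsilon$ of an $L$-Lipschitz field, then any two of its solutions with the same initial state differ by at most $2\epsilon Te^{LT}$. Hence, for each $k$, the fields for which all such differences are at most $1/k$ contain a dense open set. The well-posed fields therefore contain a dense $G_\delta$ set, as in Orlicz's theorem [15].

For fixed $N$, the function $v_N\in C([0,T])$ depends continuously on $g$ under $L^1$ convergence of uniformly bounded fields. Thus the sets

$$
\{g\in\mathcal X:\ |v_N(t)|\le k\ \text{ for all }N\text{ and all }t\le T\},\qquad k\ge1,
$$

are closed. By (4.1), they cover the well-posed fields. By Baire's theorem, one of them contains a closed ball of some radius $\delta>0$. We may center this ball at a field that vanishes on some $[0,2T_0]\subset[0,T]$ and has norm at most $D-\delta$.

The value $v_N(t)$ depends only on the field up to time $t$. Approximating measurable fields in $L^1$ by elements of $\mathcal X$, we obtain a constant $C_*$ such that

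$$
|v_N(t)|\le C_*\quad\text{for all }N,\ \ 0\le t\le2T_0,\ \text{ and all measurable }g\text{ with }|g|\le\delta.
$$

Whenever $v_N(t)$ is bounded in $N$, Lemma 2.2 and the identity theorem give, with $v_0=0$,

$$
F(t,\lambda)=(1-\lambda)\sum_{N\ge0}v_N(t)\lambda^N,\qquad 0<\lambda<1. \tag{6.12}
$$

For these $\lambda$, the functions $\Lambda$ and $X$ are real. Consequently, for $|g|\le\delta$ and $t\le2T_0$,

$$
\Lambda\,|\partial_\lambda X|\le|\partial_\lambda F|\le\frac{2C_*}{1-\lambda}. \tag{6.13}
$$

**Step 2: transmission of a high frequency.** Write $\lambda=1-e^{-s}$. Each $E_N$ is finite. With $E_0=1$, set

$$
\mathcal E(\lambda)=(1-\lambda)\sum_{N\ge0}E_N\lambda^N.
$$

Splitting the sum at $N=e^{s/2}$ and using (6.11) shows that $\mathcal E=o(1/\ln s)$ as $s\to\infty$. By (6.12), $|F(t,\lambda)-e^{ix(t)}|\le\mathcal E$ for $g\in\mathcal L_D$ and $t\le T$. Since $|F|=\Lambda$, it follows that

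$$
1-\mathcal E\le\Lambda(t,\lambda)\le\lambda,\qquad |e^{iX(t,\lambda)}-e^{ix(t)}|\le2\mathcal E. \tag{6.14}
$$

The functions $\Lambda$ and $\beta_n(t,\lambda):=b_n(\Lambda(t,\lambda))$ do not depend on $g$.

Let $M\ge DT_0/\pi$ be a positive integer. Consider the field in $\mathcal L_D$ that equals $\frac DM\cos(Mx-D(t-T_0))$ for $T_0\le t\le2T_0$ and vanishes at other times. For this field,

$$
x(2T_0)=\frac{DT_0}M\le\pi,\qquad |X(2T_0,\lambda)|\le\frac DM\int_{T_0}^{2T_0}|\beta_M(t,\lambda)|\,dt.
$$

By (6.14), these two angles are within $\pi\mathcal E$ of each other modulo $2\pi$. Hence

$$
\int_{T_0}^{2T_0}|\beta_M(t,\lambda)|\,dt\ge T_0-\frac{\pi M\mathcal E}D.
$$

Choose $M=\lceil4\ln s/(\delta T_0)\rceil$. Then $M\mathcal E\to0$. So there is $s_0$ such that, for all $s\ge s_0$, we have $\Lambda\ge1/2$ on $[0,T]$ and

$$
\exp\Big(\delta M\int_{T_0}^{2T_0}|\beta_M(t,\lambda)|\,dt\Big)\ge s^2. \tag{6.15}
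$$

**Step 3: amplification.** For $n\ge1$, put $I_n(\lambda)=\int_0^{T_0}\beta_n(t,\lambda)\,dt$. Fix $s\ge s_0$, and let $\lambda_*=1-e^{-s}$ and $M$ be as above. Define $\xi(t)=\delta\int_0^t\beta_n(u,\lambda_*)\,du$ and

$$
g(t,x)=\begin{cases}
\delta\cos\big(n(x-\xi(t))\big),&0\le t<T_0,\\
\delta\operatorname{sgn}\big(\beta_M(t,\lambda_*)\big)\sin\big(M(x-\xi(T_0))\big),&T_0\le t\le2T_0.
\end{cases}
$$

On these two intervals, the equation for $X$ is $\dot X=\beta_ng(t,X)$ and $\dot X=\beta_Mg(t,X)$, respectively. Thus $X(t,\lambda_*)=\xi(\min\{t,T_0\})$.

Keep $g$ fixed and differentiate with respect to $\lambda$ at $\lambda_*$. The derivative $y=\partial_\lambda X$ satisfies $y(0)=0$ and

$$
\dot y=\delta\,\partial_\lambda\beta_n\ \text{ on }[0,T_0],\qquad \dot y=\delta M|\beta_M|\,y\ \text{ on }[T_0,2T_0].
$$

By (6.15), $|y(2T_0)|\ge\delta s^2|I_n'(\lambda_*)|$. Comparing with (6.13), we find

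$$
\Big|\frac d{ds}I_n(1-e^{-s})\Big|\le\frac{4C_*}{\delta s^2}\qquad\text{for all }n\ge1,\ s\ge s_0.
$$

**Step 4: contradiction.** For fixed $n$, (F2) and (6.14) give $I_n(\lambda)\to T_0$ as $\lambda\uparrow1$. Integrating the last estimate from $s$ to infinity yields

$$
I_n(1-e^{-s})\ge T_0-\frac{4C_*}{\delta s}\qquad\text{for all }n\ge1.
$$

Fix $s$ so large that the right side is positive. Since $0<\Lambda\le\lambda$, condition (F3) shows that the left side tends to $0$ as $n\to\infty$. This contradiction proves the theorem. ∎

### 6.5. Proof of Theorem 4.2

The conditions (F1)–(F3) hold for (4.2), as they do for (3.2). In this proof, constants depend only on $d$ and $\nu$.

Fix $\pi/4<\eta<\eta'<\pi/2$ with $\nu\eta'<\pi/4$. For $\sigma\in S_{\eta'}$, put

$$
\rho=\tanh(\nu\sigma),\qquad \epsilon=1-|\rho|,\qquad r=|\sinh\sigma|.
$$

By (6.2), $\rho$ lies in a fixed set $\Gamma_A$, and

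$$
\epsilon\asymp e^{-2\nu|\Re\sigma|}\asymp(1+r)^{-2\nu},\qquad |\rho|\le Cr. \tag{6.16}
$$

Let $\mathbf g\in\mathcal L_D$. We claim that

$$
\|\Im\mathbf G(t,\rho,\mathbf x)\|\le CD\,r(1+r)^{-1-2\nu}\qquad\text{if }\|\Im\mathbf x\|\le\epsilon/2. \tag{6.17}
$$

If $|\rho|\ge1/4$, then $r$ is bounded below, and the claim follows from (6.3), (6.4) and (6.16). If $|\rho|<1/4$, then $r$ is bounded above, and the series (3.1) gives $\|\mathbf G-\mathbf g_{\mathbf 0}(t)\|\le CD|\rho|$. Since $\mathbf g_{\mathbf 0}$ is real, the claim follows again.

With $\Lambda=\tanh\sigma_t$, the first equation in (2.4) becomes $\dot\sigma_t=-\mu\tanh\sigma_t$, $\sigma_0=\sigma$. On $S_{\eta'}$, the real and imaginary parts of $\tanh\sigma$ have the signs of those of $\sigma$. This flow therefore preserves $S_{\eta'}$ and the sign of $\Re\sigma$. Moreover, $\sinh\sigma_t=e^{-\mu t}\sinh\sigma$.

Let $\epsilon_t$ and $r_t=e^{-\mu t}r$ be the quantities associated with $\sigma_t$. As long as $\|\Im\mathbf X\|\le\epsilon_t/2$, estimate (6.17) gives

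$$
\|\Im\mathbf X(t)\|\le\frac{CD}\mu\int_{r_t}^\infty(1+u)^{-1-2\nu}\,du\le\frac{C'D}\mu\,\epsilon_t.
$$

Take $C_1=\max\{4C',1\}$. By continuation, $\mathbf X$ exists for all $t\ge0$ and satisfies $\|\Im\mathbf X\|\le\epsilon_t/4$. Hence $f(\sigma)=\Lambda e^{iX_j}$ is holomorphic and bounded by a constant in the interior of $S_{\eta'}$.

Suppose that $\Re\sigma\ge0$. By (6.4) and (6.16),

$$
\|\dot{\mathbf X}-\dot{\mathbf x}\|\le D\|\mathbf X-\mathbf x\|+CD\epsilon_t,\qquad
|1-\Lambda|\le C\epsilon_t,\qquad
\epsilon_t\le Ce^{2\mu t}e^{-2\nu\Re\sigma}.
$$

Since $D\le\mu$, Gronwall's inequality yields

$$
|f(\sigma)-e^{ix_j(t)}|\le Ce^{2\mu t}e^{-2\nu\Re\sigma}. \tag{6.18}
$$

By (6.3), $f(-\sigma)$ is the corresponding function for the initial state $\mathbf x_0+\pi\mathbf 1$. Thus $f$ approaches a limit at the same rate as $\Re\sigma\to-\infty$. Cauchy's estimate now gives

$$
|f'(\sigma)|\le Ce^{2\mu t}e^{-2\nu|\Re\sigma|},\qquad\sigma\in S_\eta.
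$$

By Lemma 6.1, the Maclaurin coefficients of $F_j(t,\cdot)$ satisfy $|c_n|\le Ce^{2\mu t}n^{-1-\nu}$. Their sum is $e^{ix_j(t)}$ by (6.18) and Abel's theorem. Summing over $n>N$ and applying Lemma 2.2 proves (4.3).

For the lower bound, take $\mathbf x_0=[u,0,\dots,0]^T$ and the field in $\mathcal L_D$ whose only nonzero component is

$$
g_2=\frac D{N+1}\cos\big((N+1)x_1\big).
$$

For any filter, $\Im v_{2,N}(T)$ is a trigonometric polynomial in $u$ of degree at most $N$. Its alternating sum over the $2N+2$ points $u_k=k\pi/(N+1)$ therefore vanishes. At these points,

$$
\Im e^{ix_2(T)}=(-1)^k\sin\frac{DT}{N+1}.
$$

Hence the error at one of them is at least $|\sin(DT/(N+1))|$. ∎

## 7. Conclusion

For real systems, the need for analyticity in Carleman-Fourier linearization comes from how the field is extended away from the constraint $w_j\tilde w_j=1$. With a suitable extension, the finite sections converge for every bounded measurable periodic field whose Filippov solution is unique.

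This generality has a sharp cost of order $1/\ln\ln N$ on Lipschitz fields, so the universal filter is of theoretical rather than computational interest. A known Lipschitz bound permits every algebraic order below one. We have not determined whether order exactly one is attainable, or what the barrier is for lifting rules that depend nonlinearly on the field.
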